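# The Degrees of Unsolvability of Infinite Chains of Loop Goals in General Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, You, Yuan, Shen and Yang proved that a general logic program fails to terminate on a query exactly when its generalized SLDNF-tree contains an infinite chain of loop goals. We determine how far this characterization can be made effective. Under the depth-first, left-most strategy of Prolog, every non-terminating query has a chain of least Turing degree. The degrees that arise are exactly those computably enumerable in and above a computably enumerable degree. Thus the second Turing jump always suffices, and there is a positive program for which it is needed even to bound the positions of a chain. Deciding whether a given predicate carries a chain is $\Pi^0_4$-complete, although non-termination is only $\Pi^0_1$. We also characterize the oracles that can name one such predicate, and those that compute chains for positive programs under arbitrary computable selection rules.

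## 1. INTRODUCTION

When a Prolog query runs forever, the programmer wants to see the calls that never return and the predicate responsible for them. Most work on termination is static and aims to prove that no such calls exist; see [De Schreye and Decorte 1994].

The dynamic approach examines the derivation itself. Bol, Apt and Klop [1991] studied loop checks, which compare a goal with earlier ones. Shen et al. [2003] showed that a generalized SLDNF-derivation is infinite if and only if it contains an infinite chain of goals, each a *loop goal* of the one before. They proposed short chains as debugging information. Shen, De Schreye and Voets [2009] extended the characterization to moded queries and built a termination predictor on it.

The characterization says that a chain exists. It does not say where the chain lies, how far apart its goals are, or which predicate they call. Since an oracle for the halting problem decides non-termination, one might expect it to answer these questions too. However, two things are provisional at every moment of a run: a choice of clause may be undone by backtracking, and a pending call may return. We show that each costs one Turing jump and that the two costs add up.

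Section 2 identifies the nodes from which chains are made. Section 3 determines the least degrees of chains and proves a lower bound on their positions. Section 4 treats the problem of finding the predicate of a chain, and Section 5 treats other control strategies. Section 6 discusses related work, and Section 7 concludes. The main bounds are as follows; the notation is explained below.

| Setting | Degrees computing a chain for every non-terminating query | Does predicate $p$ carry a chain? |
|---|---|---|
| Left-most selection, no branching | $\mathbf d\ge\mathbf 0'$ | $\Pi^0_3$-complete |
| Depth-first search, left-most selection | $\mathbf d\ge\mathbf 0''$ | $\Pi^0_4$-complete |
| Depth-first search, delay rule, positive programs | $\mathbf d\gg\mathbf 0''$ | $\Sigma^1_1$-complete |

In the middle column the oracle algorithm may depend on the program and query. Each lower bound holds for a fixed positive program.

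### 1.1 Preliminaries

We follow [Lloyd 1987] for logic programs. A top goal consists of one atom. In programs, a number $n$ stands for $s^n(0)$. Binary strings are coded by numbers through a computable bijection that sends the empty string $\epsilon$ to $0$. We write $\sigma\subseteq\tau$ if $\sigma$ is a prefix of $\tau$, and $Y{\restriction}n$ for the first $n$ bits of $Y$. Sets are identified with their characteristic sequences.

For computability theory see [Rogers 1967; Soare 2016]. We abbreviate "computably enumerable" to *c.e.* The $e$-th c.e. set is $W_e$, and the $e$-th machine with oracle $Y$ is $\Phi^Y_e$. The halting problem relative to $Y$ is $Y'$. The join $A\oplus B$ has $A$ at the even positions and $B$ at the odd ones, and $\langle\cdot,\cdot\rangle$ is Cantor's pairing function. A degree $\mathbf b$ is *c.e. in and above* $\mathbf a$ if $\mathbf b\ge\mathbf a$ and $\mathbf b$ contains a set c.e. in $\mathbf a$.

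A *bounded $\Pi^0_1(Y)$ class* consists of the functions that lie below a fixed computable bound and avoid a $Y$-c.e. set of initial segments. We use four classical facts.

- **(F1)** *Limit lemma.* A $\{0,1\}$-valued function is computable from $Y'$ if and only if it is the pointwise limit of a $Y$-computable sequence of such functions.
- **(F2)** *Post's theorem.* The $\Sigma^0_{n+1}$ sets are those c.e. in $\emptyset^{(n)}$. The $\Pi^0_{n+2}$ sets are those defined by $\forall y\exists z\,R$ with $R$ computable from $\emptyset^{(n)}$.
- **(F3)** A degree $\mathbf d$ computes a member of every nonempty bounded $\Pi^0_1(Y)$ class if and only if it computes a $\{0,1\}$-valued $F$ with $F(n)\neq\Phi_n^Y(n)$ whenever the latter is defined. We then write $\mathbf d\gg\deg Y$ ("$\mathbf d$ is PA over $Y$"). This implies $\mathbf d>\deg Y$.
- **(F4)** *Low basis theorem* [Jockusch and Soare 1972]. Every nonempty bounded $\Pi^0_1(\emptyset)$ class has a member $F$ with $F'\le_T\emptyset'$.

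## 2. PERMANENT NODES OF GENERALIZED SLDNF-TREES

We first recall the trees of Shen et al. [2003], omitting the marks that we do not need.

**Definition 2.1.** Let $P$ be a general logic program and $G_0$ a top goal. The *generalized SLDNF-tree* $GT_{G_0}$ is grown from the root $G_0$ by visiting nodes depth first. At a visited node with a nonempty goal, the left-most subgoal is selected.

1. If it is positive, the node gets one child for each resolvent, in the textual order of the clauses, or a failure leaf if there is none. The *ancestors* of each new subgoal are this node and the ancestors of the selected subgoal. The other subgoals keep their ancestors.
2. If it is a ground negative literal $\neg Q$, a dotted edge leads to a first child $\leftarrow Q$, where $Q$ inherits the ancestors of $\neg Q$. The search below this child stops when $Q$ first succeeds. If that search ends, the node gets a second child. This is a failure leaf if $Q$ succeeded, the goal without $\neg Q$ if $Q$ finitely failed, and a flounder leaf otherwise.
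3. If it is a non-ground negative literal, the only child is a flounder leaf.

The search continues after a success of $G_0$. The tree consists of the nodes generated at some finite time, and its branches are called *derivations*.

As in the original definition, only nodes reached by depth-first search are expanded. We call $(P,G_0)$ *non-terminating* if $GT_{G_0}$ is infinite, and *determinate* if no node has two children.

A node is named by its *address*, the sequence of child numbers leading to it. Its goal and ancestors can be computed from the address by running the search until the node appears. We write $M\prec N$ if $M$ is an ancestor of the subgoal selected at $N$. This relation is transitive.

**Theorem 2.2.** *If $(P,G_0)$ is non-terminating, then $GT_{G_0}$ has exactly one infinite derivation*
$$D:\quad N_0\Rightarrow N_1\Rightarrow N_2\Rightarrow\cdots.$$
*The sequence $D$ has c.e. degree and is computable from $\emptyset'$ uniformly in $(P,G_0)$. For determinate pairs it is uniformly computable.*

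*Proof.* The visited nodes form a computable sequence $v_0,v_1,\dots$ whose addresses increase lexicographically. König's lemma gives an infinite branch $D$, and all its nodes are visited. A node to the right of $D$ would come after infinitely many visits, so it is never visited. Hence $D$ is unique, and all nodes visited after $N_i$ lie below $N_i$.

Conversely, if all nodes visited after $v_s$ lie below $v_s$, then almost all $N_i$ do, so $v_s$ is on $D$. Thus $v_s$ is off $D$ exactly when $s$ belongs to the c.e. set
$$\{s:\text{some }v_t\text{ with }t>s\text{ does not lie below }v_s\}.$$
This set and $D$ compute each other. In the determinate case $N_s=v_s$. ∎

**Definition 2.3.** A node $N_i$ of an infinite derivation is *permanent* if $N_i\prec N_k$ for all $k>i$. The set of such $i$ is denoted by $\mathit{Perm}$.

**Lemma 2.4.** *In any infinite derivation with left-most selection:*

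1. *A node is permanent if and only if it is an ancestor of infinitely many nodes of the derivation.*
2. *There are infinitely many permanent nodes.*
3. *If $N_k$ is permanent and $i<k$, then $N_i$ is permanent if and only if $N_i\prec N_k$.*

*Proof.* In every goal after $N_i$, the subgoals with ancestor $N_i$ form a prefix of the goal, and once this prefix is empty it stays empty. Both properties are preserved by each kind of edge in Definition 2.1. So $N_i\prec N_k$ implies $N_i\prec N_j$ for $i<j\le k$, which gives (1).

Under $\prec$ the nodes of the derivation form a tree with root $N_0$. A child of $N_i$ in this tree selects a body literal introduced at $N_i$, or the atom of such a literal if it is negative. The tree is therefore finitely branching and has an infinite path. By (1) the nodes on that path are permanent, which gives (2).

Statement (3) follows from (1) and transitivity. ∎

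*Example 2.1.* Take the top goal $\leftarrow p(0)$ and the program

```
p(X) ← q(s(X),0), p(s(X)).
q(X,X).
q(X,Y) ← lt(Y,X), q(X,s(Y)).
lt(0,s(X)).
lt(s(X),s(Y)) ← lt(X,Y).
```

Between $p(n)$ and $p(n+1)$, the derivation selects $q(n+1,0),\dots,q(n+1,n+1)$, each an ancestor of the next. All these calls return. Only the nodes selecting $p$ are permanent.

## 3. CHARACTERIZING THE DEGREES OF LOOP CHAINS

The *symbol string* of an atom lists its predicate symbol, function symbols, constants and variables from left to right, with every variable replaced by the same letter $\mathcal X$.

**Definition 3.1.** A node $N$ is a *loop goal* of $M$ if $M\prec N$, both select atoms with the same predicate, and the symbol string at $M$ is a subsequence of the one at $N$. A *loop chain* is an infinite sequence $N_{g_1},N_{g_2},\dots$ in which each node is a loop goal of the previous one. The numbers $g_j$ are its *positions*. Its *degree* is the Turing degree of its sequence of addresses.

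By [Shen et al. 2003, Theorems 3.5 and 4.3], a pair is non-terminating if and only if it has a loop chain. Our principal result determines how complicated the simplest chain can be.

**Theorem 3.2.**

1. *Let $(P,G_0)$ be non-terminating, and let $\mathbf a$ be the c.e. degree of its infinite derivation. The degrees of its loop chains have a least element $\mathbf b$, which is c.e. in and above $\mathbf a$. In particular $\mathbf b\le\mathbf 0''$, and $\mathbf b$ is c.e. if the pair is determinate.*
2. *There is a fixed positive program $P^*$ over $0$ and $s$ with the following property. For every c.e. degree $\mathbf a$ and every $\mathbf b$ c.e. in and above $\mathbf a$, some ground query has an infinite derivation of degree $\mathbf a$ and least chain degree $\mathbf b$. For this query, if a function $h$ satisfies $h(j)\ge g_j$ for all $j$ along some loop chain, then $h$ computes $\mathbf b$.*
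3. *For $\mathbf a=\mathbf 0$, statement (2) also holds for a fixed positive program $P^\circ$, with determinate pairs.*

The upper bound needs the following form of the usual argument from Higman's lemma. It holds for every selection rule.

**Lemma 3.3.** *Let $K_0\prec K_1\prec\cdots$ be nodes of a derivation, infinitely many of which select the predicate $p$. Then this sequence computes a loop chain with predicate $p$.*

*Proof.* Keep only the nodes that select $p$. Call one of them *terminal* if no later one is a loop goal of it. In every infinite sequence of strings over a finite alphabet, some string is a subsequence of a later one [Higman 1952]. So only finitely many nodes are terminal. Start after all of them, and repeatedly move to the first later node that is a loop goal of the current one. ∎

We now construct $P^*$. It will guess a c.e. set by backtracking. At the same time it will use its call stack to take a limit relative to that set.

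For every total computable function $f$ there is a positive program over $0$ and $s$ in which a call $f(\bar n,Y)$ runs without branching and succeeds with $Y=f(\bar n)$. To obtain it, take a register machine for $f$ [Minsky 1967]. Use one predicate per instruction, whose arguments are the registers followed by $Y$. An increment is one clause, a conditional decrement is two clauses distinguished by $0$ and $s(R)$, and halting is a fact that binds $Y$. We call such a program a *routine*. Different routines use disjoint predicates.

Given $e=\langle e_0,e_1\rangle$, let $A=W_{e_0}$, and let $A_t$ be the part enumerated in $t$ steps. A string $\tau$ of length $t$ is *refuted* if it is lexicographically smaller than $A_t{\restriction}t$.

Let $x_\tau(j)=\min(1,\Phi^\tau_{e_1}(j,s))$ for the largest $s\le|\tau|$ such that this computation halts within $|\tau|$ steps, consulting only the bits of $\tau$. Let $x_\tau(j)=0$ if there is no such $s$. Define the total computable function
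$$
\kappa(e,\sigma,\tau)=
\begin{cases}
3&\text{if $\tau$ is refuted},\\
2&\text{if $\tau$ is not refuted and }\sigma\not\subseteq x_\tau,\\
x_\tau(|\sigma|)&\text{otherwise.}
\end{cases}
$$

Let `op` be a routine for $\kappa$, and `app` a routine that appends a bit to a string. The program $P^*$ consists of these routines and the following clauses, for $i,k\in\{0,1\}$.

```
C1:  main(E) ← step(E,0,0,T,K), p_0(K,E,0,T,U).
C2:  p_i(2,E,V,T,T).
C3:  p_i(k,E,V,T,U) ← app(V,k,V1),
                      step(E,V1,T,T1,K1), p_k(K1,E,V1,T1,T2),
                      step(E,V,T2,T3,K3), p_i(K3,E,V,T3,U).
C4:  step(E,V,T,T1,K) ← guess(T,T1), op(E,V,T1,K).
C5:  guess(T,T1) ← app(T,0,T1).
C6:  guess(T,T1) ← app(T,1,T1).
```

The program $P^\circ$ is $P^*$ without C6.

**Lemma 3.4.** *The pair $(P^*,\leftarrow main(e))$ is non-terminating, and its infinite derivation $D$ has the degree of $A$. Let $M_1,M_2,\dots$ be the nodes of $D$ that select $p_0$ or $p_1$. Let $\sigma_t$ be the third argument of the atom selected at $M_t$, and write $x_t$ for $x_{A\restriction t}$. Then $\sigma_1=\epsilon$ and*
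$$
\sigma_{t+1}=
\begin{cases}
\sigma_t\text{ followed by the bit }x_t(|\sigma_t|)&\text{if }\sigma_t\subseteq x_t,\\
\sigma_t\text{ without its last bit}&\text{otherwise.}
\end{cases}\tag{1}
$$
*The predicate at $M_t$ is $p_i$, where $i$ is the last bit of $\sigma_t$, or $0$ if $\sigma_t=\epsilon$. The permanent nodes are the root and those $M_t$ for which $\sigma_t\subseteq\sigma_u$ for all $u\ge t$.*

*If $A=\emptyset$, the same holds for $P^\circ$, and the pair is then determinate.*

*Proof.* For a string $\sigma$ of length $m$, put $i_0=0$ and $i_l=\sigma(l-1)$ for $1\le l\le m$. Let $[\sigma,\tau]$ be the goal
$$\leftarrow p_{i_m}(\kappa(e,\sigma,\tau),e,\sigma,\tau,U_m),\ R_{m-1},\dots,R_0,$$
where $R_l$ is the pair of subgoals
$$step(e,\sigma{\restriction}l,U_{l+1},T_l,K_l),\quad p_{i_l}(K_l,e,\sigma{\restriction}l,T_l,U_l).$$

In the complete SLD-tree, the root leads to $[\epsilon,0]$ and $[\epsilon,1]$. What happens at $[\sigma,\tau]$ depends on $k=\kappa(e,\sigma,\tau)$.

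- If $k=3$, no clause applies and the branch fails.
- If $k\in\{0,1\}$, one instance of C3 applies. Solving `app` and the first `step` leads to $[\sigma k,\tau0]$ and $[\sigma k,\tau1]$.
- If $k=2$, then $m>0$, and C2 binds $U_m$ to $\tau$. Solving the `step` in $R_{m-1}$ leads to $[\sigma^-,\tau0]$ and $[\sigma^-,\tau1]$, where $\sigma^-=\sigma{\restriction}(m-1)$.

Each passage takes finitely many steps. Its only branching is at `guess`, with the bit $0$ on the left.

Since $A_t$ is a subset of $A$, no prefix of $A$ is refuted. So the branch that guesses $A$ is infinite. A subtree immediately to its left begins with a guess $(A{\restriction}n)0$, where $A(n)=1$. Choose $t>n$ with $A_t{\restriction}(n+1)=A{\restriction}(n+1)$. Every extension of $(A{\restriction}n)0$ of length $t$ is refuted, so this subtree is finite.

Depth-first search therefore reaches every node of the branch that guesses $A$, and that branch is $D$. It can be computed from $A$, and $A$ can be read from its guesses. The goal at $M_t$ is $[\sigma_t,A{\restriction}t]$, which gives equation (1) and the claim about predicates.

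All calls on $D$ to `step`, `guess` and the routines return, so their nodes are not permanent. The node $M_t$ is an ancestor of all later nodes until one of the other subgoals of its goal is selected. By the three cases above, this happens exactly when the length of $\sigma_u$ first drops below $|\sigma_t|$.

If $A=\emptyset$, then $D$ never uses C6. Removing C6 leaves $D$ as the only branch. ∎

Call $e$ *proper* if $\Phi^A_{e_1}$ is total and $\{0,1\}$-valued and the limit $X(j)=\lim_s\Phi^A_{e_1}(j,s)$ exists for every $j$. Call a proper $e$ *monotone* if $\Phi^A_{e_1}(j,s)$ is nondecreasing in $s$. By (F1), every sequence $X\le_T A'$ is the limit for some proper $e$. The next lemma shows that the permanent nodes spell out $X$.

**Lemma 3.5.** *Let $e$ be proper, with limit $X$.*

1. *If $M_t$ is permanent, then $\sigma_t\subseteq X$ and $\sigma_t\subseteq x_t$. For each $n$, the number of permanent $M_t$ with $|\sigma_t|=n$ is finite and nonzero.*
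2. *If $e$ is monotone, then $M_t$ is permanent whenever $\sigma_t\subseteq X$ and $\sigma_t\subseteq x_t$. Moreover, the number in (1) is at most two.*

*Proof.* For fixed $j$, the stage $s$ used in the definition of $x_t(j)$ is nondecreasing in $t$ and tends to infinity. So $x_t(j)$ converges to $X(j)$. If $e$ is monotone, then $x_t(j)$ is nondecreasing in $t$, and
$$x_t(j)\le\Phi^A_{e_1}(j,t)\le X(j).\tag{2}$$

(1) We show by induction on $n$ that $X{\restriction}n\subseteq\sigma_u$ for all large $u$. The case $n=0$ is trivial. Suppose it holds for $n$, and consider times so large that also $X{\restriction}(n+1)\subseteq x_u$. If $\sigma_u$ has a wrong bit at position $n$, it is shortened at every step until it equals $X{\restriction}n$. From $X{\restriction}n$ the next step produces $X{\restriction}(n+1)$. This last string is never shortened, so once it is a prefix of $\sigma_u$ it remains one. This completes the induction.

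It follows that $\sigma_t\subseteq X$ for permanent $M_t$. Also $\sigma_t\subseteq x_t$, since otherwise $\sigma_{t+1}$ would be shorter than $\sigma_t$. Each length occurs finitely often because $|\sigma_u|\to\infty$. Finally, let $t$ be least such that $X{\restriction}n\subseteq\sigma_u$ for all $u\ge t$. By equation (1), $\sigma_t=X{\restriction}n$, and $M_t$ is permanent.

(2) Suppose $\sigma_t=X{\restriction}n=x_t{\restriction}n$. By monotonicity, $x_u{\restriction}n=X{\restriction}n$ for all $u\ge t$. So this string is never shortened, and $M_t$ is permanent.

Suppose that $M_t$ and $M_{t'}$ are permanent, with $t<t'$ and $|\sigma_t|=|\sigma_{t'}|=n$. The bit $x_t(n)$ appended at time $t$ is removed at some time $u$ with $t<u<t'$. The first $n$ bits agree with $x_u$, so $x_u(n)\ne x_t(n)$. Hence $x_t(n)=0$ and $x_{t'}(n)=1$. If there were three such nodes, the middle one would have both values. ∎

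We can now prove the principal result.

*Proof of Theorem 3.2.* (1) Let $\mathbf b$ be the degree of $D\oplus\mathit{Perm}$. The complement of $\mathit{Perm}$ is c.e. in $D$. So $\mathbf b$ is c.e. in and above $\mathbf a$, and $\mathbf b\le\mathbf a'\le\mathbf 0''$. For determinate pairs $\mathbf a=\mathbf 0$. By Lemmas 2.4(2) and 3.3, $\mathbf b$ computes a loop chain.

Conversely, the addresses in any loop chain give arbitrarily long initial segments of $D$. Its nodes are permanent by transitivity and Lemma 2.4(1). Lemma 2.4(3) then decides $\mathit{Perm}$. So every loop chain computes $\mathbf b$.

(2) Choose a c.e. set $A\in\mathbf a$ and a set $B\in\mathbf b$ with an $A$-computable enumeration $(B_s)$. Take $e$ with $W_{e_0}=A$ and
$$\Phi^A_{e_1}(j,s)=(A_s\oplus B_s)(j).$$
Then $e$ is monotone, and its limit $X=A\oplus B$ has degree $\mathbf b$. Use the query $main(e)$. By Lemma 3.4, $D$ has degree $\mathbf a$. By Lemma 3.5, $X$ decides which nodes are permanent, so $\mathbf b$ computes a loop chain.

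Now take any loop chain. The predicate `main` occurs only at the root, so the chain consists of permanent nodes $M_t$. Along the chain $|\sigma_t|$ is nondecreasing and takes each value at most twice. Hence its $(2n+1)$-th node $M_t$ has $|\sigma_t|\ge n$, and Lemma 3.5(1) gives $x_t{\restriction}n=X{\restriction}n$. The position of $M_t$ is at least $t$. By inequality (2),
$$(A_s\oplus B_s){\restriction}n=(A\oplus B){\restriction}n\quad\text{for all }s\ge g_{2n+1}.\tag{3}$$

Let $h(j)\ge g_j$ for all $j$. Then $m\in A$ if and only if $m\in A_{h(4m+3)}$, so $h$ computes $A$. Using $A$ it computes the enumeration $(B_s)$, and $m\in B$ if and only if $m\in B_{h(4m+5)}$. So $h$ computes $\mathbf b$. Taking $h(j)=g_j$ shows that every loop chain does so too.

(3) Repeat the argument with $A=\emptyset$ and $P^\circ$. ∎

The theorem also gives a lower bound on how late the goals of a chain can occur.

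**Corollary 3.6.** *There is a non-terminating ground query to $P^*$ for which every loop chain computes $\emptyset''$. Moreover, for every loop chain and every total function $f\le_T\emptyset'$, we have $g_j\ge f(j)$ for all large $j$.*

*Proof.* In the preceding proof take $A=\emptyset'$. Let $B_s$ consist of the $\langle i,m\rangle\le s$ such that $\Phi^A_i(m)$ halts within $s$ steps with value at most $s$. Then $B\equiv_T\emptyset''$.

We may assume that $f$ is nondecreasing. Choose $i$ with $\Phi^A_i(m)=f((m+1)^3)$. Equation (3) gives
$$g_{4\langle i,m\rangle+5}\ge f((m+1)^3).$$
For large $m$ the subscript is at most $m^3$. Hence $g_j\ge f(j)$ whenever $m^3\le j<(m+1)^3$ and $m$ is large. ∎

*Remark 3.7.* These lower bounds depend on the permanence of the nodes in a chain, and not on their symbol strings. As long as the ancestor condition is kept, they cannot be avoided by replacing the subsequence test with another similarity test.

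*Remark 3.8.* Infinite recursion through negation is an easier case. The target of a dotted edge on $D$ has a single subgoal, so it is permanent. If $D$ crosses infinitely many dotted edges, Lemma 2.4(3) therefore gives $\mathbf b=\mathbf a\le\mathbf 0'$.

## 4. CHARACTERIZING THE COMPLEXITY OF LOOPING PREDICATES

A debugger need not produce a whole chain. It would be useful even if it reported only a predicate.

**Definition 4.1.** A predicate is *looping* for $(P,G_0)$ if it is the predicate of a loop chain. A *diagnoser* is a total function that maps each pair $(P,G_0)$ to one of its predicates, and each non-terminating pair to a looping one.

Finite chains of any length can be misleading. In Example 2.1, for every $r\ge2$, the first chain of $r$ goals to appear has predicate $q$. Yet only $p$ is looping. The next theorem measures this difficulty exactly.

**Theorem 4.2.**

1. *The set of triples $(P,G_0,p)$ such that $p$ is looping for $(P,G_0)$ is $\Pi^0_4$-complete.*
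2. *A degree $\mathbf d$ computes a diagnoser if and only if $\mathbf d\gg\mathbf 0'''$.*

*Both lower bounds hold for non-terminating ground queries to $P^*$. If only determinate pairs are considered, the corresponding answers are $\Pi^0_3$-complete and $\mathbf d\gg\mathbf 0''$, and the lower bounds hold for $P^\circ$.*

*Proof.* Put $A=\emptyset'$ in the general case and $A=\emptyset$ in the determinate case.

*Upper bounds.* By Lemmas 2.4 and 3.3, $p$ is looping if and only if infinitely many permanent nodes select $p$. Non-termination and determinacy are $\Pi^0_1$ properties, so $A'$ decides them. For the non-terminating pairs under consideration, $A$ computes $D$ uniformly, and so $A'$ computes $\mathit{Perm}$ uniformly. Thus "$p$ is looping" has the form $\forall\exists R$ with $R\le_T A'$. By (F2), this gives the upper bound in (1).

It follows that the set of incorrect diagnoses is c.e. in $A''$. Each pair has finitely many predicates, and at least one is a correct diagnosis. So the diagnosers form a nonempty bounded $\Pi^0_1(A'')$ class. By (F3), every $\mathbf d\gg\deg A''$ computes one.

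*Lower bounds.* Let $X_0,X_1,\dots$ be binary sequences uniformly computable from $A'$. By (F1) and the $s$-$m$-$n$ theorem, we can compute from $n$ a proper $e(n)$ with c.e. set $A$ and limit $X_n$. By Lemmas 3.4 and 3.5, the query $main(e(n))$ is non-terminating, only $p_0$ and $p_1$ can be looping, and
$$p_i\text{ is looping}\iff X_n(j)=i\text{ for infinitely many }j.\tag{4}$$

For (1), let $Z=\{n:\forall y\exists z\,R(n,y,z)\}$ with $R\le_T A'$. Let $\ell_n(j)$ be the largest $y\le j$ such that every $y'<y$ has a witness $z\le j$. This function is nondecreasing in $j$, and it is unbounded exactly when $n\in Z$. Put $X_n(j)=1$ if $\ell_n(j+1)>\ell_n(j)$, and $X_n(j)=0$ otherwise. By (4), $n\in Z$ if and only if $p_1$ is looping for $main(e(n))$.

For (2), let $(C_j)$ be an $A'$-computable enumeration of $A''$. Put $X_n(j)=1$ if $\Phi_n^{C_j}(n)$ halts within $j$ steps with value $0$, and $X_n(j)=0$ otherwise. If $\Phi_n^{A''}(n)=v\in\{0,1\}$, then $X_n(j)=1-v$ for all large $j$. In that case $p_{1-v}$ is the only looping predicate.

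Suppose a diagnoser returns $p_{F(n)}$ on $main(e(n))$. Then $F$ is $\{0,1\}$-valued and differs from $\Phi_n^{A''}(n)$ wherever the latter is defined. By (F3), the diagnoser has degree $\gg\deg A''$. ∎

In particular, even $\emptyset'''$ computes no diagnoser. Nor can a debugger that watches the run and keeps revising its answer always converge to a looping predicate, since that would give a diagnoser computable from $\emptyset'$.

## 5. OTHER CONTROL STRATEGIES

Shen et al. [2003] remark that their approach adapts to other fixed control strategies. Chains still exist, but their complexity changes. In this section all programs are positive.

We first drop depth-first search and allow a chain on any branch, including one that Prolog never reaches.

**Theorem 5.1.** *If the complete left-most SLD-tree of a positive program and top goal is infinite, then some branch has a loop chain computable from $\emptyset'$. There is such a tree in which every loop chain computes $\emptyset'$.*

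*Proof.* The infinite branches form a nonempty bounded $\Pi^0_1(\emptyset)$ class. By (F4), some branch $D$ has $D'\le_T\emptyset'$. Its set $\mathit{Perm}$ is computable from $D'$, so Lemmas 2.4 and 3.3 apply. The second statement is Theorem 3.2(3) with $\mathbf b=\mathbf 0'$. ∎

Next we keep depth-first search and change the selection rule. The *delay rule* selects the left-most subgoal that does not have a variable as its first argument. If there is none, it selects the left-most subgoal. This is a simple form of coroutining.

**Theorem 5.2.** *Consider positive programs under depth-first search.*

1. *For every computable selection rule and every non-terminating pair, each $\mathbf d\gg\mathbf 0''$ computes a loop chain.*
2. *Under the delay rule, there are a program $P^\dagger$ and a non-terminating query for which every loop chain has degree $\gg\mathbf 0''$. In particular, $\emptyset''$ computes no loop chain.*
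3. *Under the delay rule, the set of ground queries to $P^\dagger$ for which a certain fixed predicate is looping is $\Sigma^1_1$-complete.*

The lower bounds rest on the following lemma. For $e=\langle e_0,e_1\rangle$, again let $A=W_{e_0}$. Let $H_e$ consist of $\epsilon$ and all prefixes of the strings enumerated by machine $e_1$ with oracle $A$.

**Lemma 5.3.** *There is a positive program $P^\dagger$ with the following property under the delay rule. If $H_e$ is infinite, then $main(e)$ is non-terminating, and every loop chain computes an infinite path of $H_e$. The predicate $q_1$ is then looping if and only if $H_e$ has a path with infinitely many ones.*

*Proof.* For each string $\tau$ define a finite list $\lambda(\tau)$ of strings. The list $\lambda(\epsilon)$ has the single entry $\epsilon$. For a bit $\beta$, run machine $e_1$ for $|\tau\beta|$ steps with oracle $\tau\beta$. Obtain $\lambda(\tau\beta)$ by appending to $\lambda(\tau)$ all prefixes of enumerated strings that are not yet listed, in length-lexicographic order.

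Each list is free of repetitions and contains every string after its proper prefixes. The lists $\lambda(A{\restriction}t)$ exhaust $H_e$. Number the entries $\eta_0,\eta_1,\dots$.

Let `next` be a routine that, given $(e,m,\tau)$, returns $0$ if $\tau$ is refuted. Otherwise it returns $1$ if $\lambda(\tau)$ has no entry $\eta_m$, and $\eta_m+2$ if it has one. The program $P^\dagger$ consists of `app`, `next`, C5, C6 and the following clauses, for $i\in\{0,1\}$.

```
main(E) ← q_0(c(0,0),E,0,L).
q_i(c(M,T),E,V,L) ← app(V,0,V0), get(V0,L,W0),
                    app(V,1,V1), get(V1,L,W1),
                    find(E,s(M),T,T1,Z), get(Z,L,c(s(M),T1)),
                    q_0(W0,E,V0,L), q_1(W1,E,V1,L).
find(E,M,T,U,Z) ← guess(T,T1), next(E,M,T1,K), case(K,E,M,T1,U,Z).
case(s(0),E,M,T,U,Z) ← find(E,M,T,U,Z).
case(s(s(Z)),E,M,T,T,Z).
get(0,c(X,L),X).
get(s(N),c(Y,L),X) ← get(N,L,X).
```

Here `L` is a shared open-ended list with one cell for each string, and `get` accesses a cell. Call a subgoal with predicate $q_0$ or $q_1$ a *$q$-subgoal*, and call its third argument its *label*.

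On every branch the following invariant holds when the $m$-th $q$-subgoal is selected, counting from $0$. Let $\tau$ be the string guessed so far.

- The selected subgoal has label $\eta_m$ and first argument $c(m,\tau)$.
- The rest of the goal has exactly one $q$-subgoal for each one-bit extension of $\eta_0,\dots,\eta_{m-1}$ that is not among $\eta_0,\dots,\eta_m$. Its first argument is the cell of its label.
- The existing cells of strings outside $\{\eta_0,\dots,\eta_m\}$ hold distinct unbound variables.

The invariant holds for $m=0$. Suppose it holds for $m$. The delay rule skips the waiting $q$-subgoals and solves the first six body atoms from left to right. The first four attach the two new $q$-subgoals to the cells of $\eta_m0$ and $\eta_m1$. Then `find` guesses at least one bit. It continues until the guess is refuted, in which case it fails, or until $\eta_{m+1}$ is listed. The last step of the final `get` binds the cell of $\eta_{m+1}$. The parent of this string is among $\eta_0,\dots,\eta_m$, so exactly one $q$-subgoal becomes selectable. This restores the invariant.

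Thus the only branching is at `guess`, and finitely many steps separate consecutive guesses. A branch ends exactly when its guess is refuted. As in Lemma 3.4, the infinite derivation is the branch that guesses $A$.

On this branch every call to `find` returns, because $H_e$ is infinite. So only the root and the $q$-nodes can have infinitely many descendants, and every loop chain consists of $q$-nodes. Labels put the $q$-nodes in bijection with $H_e$. Under this bijection $\prec$ is the proper prefix relation, and the predicate is $q_1$ exactly when the label ends in $1$.

The labels of a loop chain therefore compute a path of $H_e$. The path has infinitely many ones if the predicate is $q_1$. Conversely, such a path gives a loop chain with predicate $q_1$ by Lemma 3.3. ∎

*Proof of Theorem 5.2.* (1) The proof of Theorem 2.2 applies to every computable selection rule, so $D\le_T\emptyset'$. Describe each node of $D$ by the sequence of body positions through which its selected subgoal descends from the top goal. These sequences form an infinite tree over a finite alphabet. The tree is c.e. in $D$ and hence computable from $\emptyset''$. By (F3), $\mathbf d$ computes a path. It also computes $D$, so it computes the corresponding $\prec$-increasing sequence of nodes. Now apply Lemma 3.3.

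(2) Let $V$ be a $\emptyset''$-computable binary tree whose paths are the functions $F$ described in (F3) for $Y=\emptyset''$. By (F1), $V$ is the pointwise limit of a $\emptyset'$-computable sequence $(V_s)$. Put
$$H=\{\sigma:\text{for some }s\ge|\sigma|,\text{ all prefixes of }\sigma\text{ lie in }V_s\}.$$
This tree is c.e. in $\emptyset'$ and contains $V$. If $\rho\notin V$, then $\rho\notin V_s$ for all large $s$, so $\rho$ has only finitely many extensions in $H$. Hence $H$ and $V$ have the same paths. Apply Lemma 5.3 with $A=\emptyset'$ and $H_e=H$, and then (F3).

(3) Being a loop chain is an arithmetical property of a sequence, so the set is $\Sigma^1_1$. For hardness we use Kleene's theorem that it is $\Sigma^1_1$-complete whether a given nonempty primitive recursive tree $T\subseteq\mathbb N^{<\mathbb N}$ has an infinite path [Rogers 1967]. Let $H$ consist of the prefixes of the strings
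$$0^{k_1}1\cdots0^{k_r}1\,0^k,\qquad (k_1,\dots,k_r)\in T,\ k\ge0.$$
Then $H$ is infinite and uniformly c.e. It has a path with infinitely many ones exactly when $T$ has an infinite path. Apply Lemma 5.3 with $A=\emptyset$. ∎

## 6. RELATED WORK

The closest work is that of Shen et al. [2003] and Shen, De Schreye and Voets [2009]. Both establish the existence of loop chains and note that termination is undecidable. We know of no earlier analysis of the degrees of these chains or of the complexity of their predicates. Our bounds concern the worst case, so they do not conflict with the good experimental results reported there.

Schmitz and Schnoebelen [2011] bound the length of controlled bad sequences for Higman's ordering. Leroux, Praveen and Sutre [2014] bound bad nested words over vectors of natural numbers, where comparisons follow a stack. Such results concern the time until a first comparable pair appears, and the bounds are large but computable. Corollary 3.6 concerns goals that belong to an infinite chain, for which no computable bound exists in general.

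Recursion-theoretic classifications are known for several semantics of logic programs [Blair 1982; Apt and Blair 1990; Marek et al. 1994] and for properties of rewrite systems [Endrullis et al. 2011]. The object classified here is different: it is the ancestor structure of the single derivation that Prolog follows.

The recursion-theoretic ingredients of our proofs are classical.

- That the left-most path of a computable binary tree has c.e. degree is a standard basis theorem [Soare 2016].
- The determinate case of Theorem 3.2 is in essence the construction of retraceable sets from the true stages of an enumeration [Dekker 1954; Dekker and Myhill 1958].
- The degrees in Theorem 3.2 are the 2-REA degrees of Jockusch and Shore [1984].
- Conditions on the permanent part of a stack are known to reach the third Borel level in pushdown games [Cachat et al. 2002; Löding et al. 2004]. Our $\Pi^0_3$ bound is an effective analogue.
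- The link between PA degrees and choosing a value that recurs infinitely often goes back to Jockusch and Stephan [1993].
- The approximation of trees in Theorem 5.2(2) follows an idea of Jockusch, Lewis and Remmel [1991]. The coding in Theorem 5.2(3) is the usual one for recurrence problems [Harel 1986].

What we add is that backtracking and the call stack realize two nested limits within one pure positive program, and that Prolog's negation adds no further limit. These two facts yield the exact bounds for generalized SLDNF-trees.

## 7. CONCLUSIONS AND FUTURE WORK

We have determined the effective content of the loop-goal characterization of termination. Under Prolog's strategy, the least degrees of loop chains are exactly the degrees c.e. in and above a c.e. degree. The characterization cannot be strengthened to promise a chain, or a bound on its positions, computable from the halting problem. Recognizing a looping predicate lies three levels above non-termination in the arithmetical hierarchy, and under a delay rule it is not arithmetical.

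Two questions remain. The first is to find the exact bounds for other particular selection rules, such as first-in, first-out. The second is to find useful syntactic classes of programs with function symbols for which a looping predicate can be computed, or at least identified in the limit.

## REFERENCES

Apt, K. R. and Blair, H. A. 1990. Arithmetic classification of perfect models of stratified programs. *Fundamenta Informaticae 13*, 1–17.

Blair, H. A. 1982. The recursion-theoretic complexity of the semantics of predicate logic as a programming language. *Information and Control 54*, 25–47.

Bol, R. N., Apt, K. R., and Klop, J. W. 1991. An analysis of loop checking mechanisms for logic programs. *Theoretical Computer Science 86*, 35–79.

Cachat, T., Duparc, J., and Thomas, W. 2002. Solving pushdown games with a $\Sigma_3$ winning condition. In *Proc. CSL 2002*, LNCS 2471. Springer.

Dekker, J. C. E. 1954. A theorem on hypersimple sets. *Proc. American Mathematical Society 5*, 791–796.

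Dekker, J. C. E. and Myhill, J. 1958. Retraceable sets. *Canadian Journal of Mathematics 10*, 357–373.

De Schreye, D. and Decorte, S. 1994. Termination of logic programs: the never-ending story. *Journal of Logic Programming 19/20*, 199–260.

Endrullis, J., Geuvers, H., Simonsen, J. G., and Zantema, H. 2011. Levels of undecidability in rewriting. *Information and Computation 209*, 227–245.

Harel, D. 1986. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *J. ACM 33*, 224–248.

Higman, G. 1952. Ordering by divisibility in abstract algebras. *Proc. London Mathematical Society (3) 2*, 326–336.

Jockusch, C. G., Lewis, A., and Remmel, J. B. 1991. $\Pi^0_1$-classes and Rado's selection principle. *Journal of Symbolic Logic 56*, 684–693.

Jockusch, C. G. and Shore, R. A. 1984. Pseudo-jump operators II: transfinite iterations, hierarchies and minimal covers. *Journal of Symbolic Logic 49*, 1205–1236.

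Jockusch, C. G. and Soare, R. I. 1972. $\Pi^0_1$ classes and degrees of theories. *Trans. American Mathematical Society 173*, 33–56.

Jockusch, C. G. and Stephan, F. 1993. A cohesive set which is not high. *Mathematical Logic Quarterly 39*, 515–530.

Leroux, J., Praveen, M., and Sutre, G. 2014. Hyper-Ackermannian bounds for pushdown vector addition systems. In *Proc. CSL-LICS 2014*. ACM.

Lloyd, J. W. 1987. *Foundations of Logic Programming*. Springer.

Löding, C., Madhusudan, P., and Serre, O. 2004. Visibly pushdown games. In *Proc. FSTTCS 2004*, LNCS 3328. Springer.

Marek, V. W., Nerode, A., and Remmel, J. B. 1994. The stable models of a predicate logic program. *Journal of Logic Programming 21*, 3.

Minsky, M. L. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Rogers, H. 1967. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

Schmitz, S. and Schnoebelen, Ph. 2011. Multiply-recursive upper bounds with Higman's lemma. In *Proc. ICALP 2011*, LNCS 6756. Springer, 441–452.

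Shen, Y.-D., De Schreye, D., and Voets, D. 2009. Termination prediction for general logic programs. *Theory and Practice of Logic Programming 9*, 6. arXiv:0905.2004.

Shen, Y.-D., You, J.-H., Yuan, L.-Y., Shen, S. S. P., and Yang, Q. 2003. A dynamic approach to characterizing termination of general logic programs. *ACM Transactions on Computational Logic 4*, 4. arXiv:cs/0204031.

Soare, R. I. 2016. *Turing Computability: Theory and Applications*. Springer.
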